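# A Short Proof of the Information-Theoretic Generalization Bound for Personalized Federated Invariant Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization guarantee of FedPIN (Tang et al., 2024, Theorem 4.7) compares the empirical mutual information between target and representation with its value under a shifted test distribution. We prove this guarantee from two short lemmas, with McDiarmid's inequality as the only imported concentration result. The first lemma obtains the entropy-dependent in-distribution term as the geometric mean of two elementary bounds. The second obtains the out-of-distribution term from one application of the Cauchy–Schwarz inequality. The original proof uses a common feature marginal for training and test data. In that setting we obtain the bound with the absolute constant $C=8$, simultaneously for all deterministic feature extractors. For arbitrary marginals, we prove the bound in every case where some constant independent of the sample size makes it true, and we give a counterexample in the one remaining case.

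## 1. Introduction

A representation that is informative on a training set can lose its value after deployment. Consider a hospital that trains a diagnostic feature on its own records. The feature may look predictive because the sample is small, or because it reflects a local practice that other hospitals do not share. A guarantee for out-of-distribution (OOD) generalization has to account for both effects.

Tang et al. (2024) give such a guarantee for personalized federated learning. Their main generalization result, Theorem 4.7, has an in-distribution (IND) term that involves the empirical entropy of the representation, and an OOD term that involves a Jeffreys divergence. Its proof decomposes conditional entropies class by class. It then passes through an auxiliary concave function, a variance functional, vector concentration bounds and estimates imported from Shamir et al. (2010). A separate calculation treats the shift, with a constant that depends on the smallest posterior probability. This leads us to ask: **How much of this machinery does the bound need?**

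We show that it can be replaced by two elementary arguments. Our contributions are as follows:

- We derive the IND term from the bias and concentration of ordinary empirical entropies. No class-conditional distribution is estimated, and no continuity modulus for entropy is used.
- We derive the OOD term by integrating along the segment between the training and test laws. This needs neither equal label marginals nor a lower bound on the posteriors.
- We determine the exact scope of the theorem. Its statement omits a condition on the feature marginal that its proof uses. We identify the single case in which the printed inequality fails, and give a version that holds for every shift.

## 2. Related Work

**Estimation of Information Measures** The bounded-difference property of empirical entropy is due to Antos & Kontoyiannis (2001), and the bias estimate we use appears in a sharper form in Paninski (2003). Shamir et al. (2010) combine these two ingredients to control mutual information for a *fixed* encoder. For bounds that hold over all encoders, including stochastic ones, they develop a longer variance-based argument, which Yang et al. (2022) and Tang et al. (2024) adapt. We reprove and use only the fixed-encoder ingredients. Our observation is that, for the deterministic extractors of Tang et al., a union bound and a geometric mean turn them into the uniform, entropy-dependent bound.

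**Continuity under Distribution Shift** Xu (2020) bounds entropy differences by several divergences. Tan & Tan (2026) differentiate conditional entropy along a great-circle path and apply Cauchy–Schwarz. Their result covers quantum states and has a better dependence on the alphabet size than our Lemma 4.2, so we claim no novelty for that lemma as a continuity estimate. We use the same strategy along a straight segment, where the Fisher information integrates exactly to the Jeffreys divergence. This identity is standard in information geometry (see Amari, 2016). Stability of both the posterior and the feature marginal is assumed explicitly in the related analysis of Yang et al. (2023).

## 3. Problem Formulation

**Notations.** The guarantee concerns one client at a time, so we omit the client index. The input and label spaces have finite sizes $n=|\mathcal X|$ and $k=|\mathcal Y|$. We assume $n,k\ge2$, since otherwise every mutual information below is zero. The training set consists of $m$ independent samples from $\mathbb P_{\mathcal S}$, and the test law is $\mathbb P_{\mathcal T}$. Logarithms are natural, and $0<\delta<1$.

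A feature extractor is a deterministic map $\Phi$ on $\mathcal X$, and $Z=\Phi(X)$. We write $I_{\mathcal S}$, $I_{\mathcal T}$ and $\hat I_{\mathcal S}$ for $I(Y;Z)$ under the training, test and empirical laws. Entropies under the training and empirical laws are $H$ and $\hat H$.

### 3.1. Measures of Distribution Shift

The Jeffreys divergence of two laws on a finite set is

$$\mathrm J(p,q)=\mathcal{KL}(p\|q)+\mathcal{KL}(q\|p)=\sum(q-p)\log\frac qp\in[0,\infty].$$

Let $p$ and $q$ be the training and test laws of $(Z,Y)$. The posterior shift and the marginal shift are

$$\mathcal J=\mathbb E_q\log\frac{q(Y\mid Z)}{p(Y\mid Z)}+\mathbb E_p\log\frac{p(Y\mid Z)}{q(Y\mid Z)},\qquad \mathcal M=\mathrm J(p_Z,q_Z).$$

Thus $\mathcal J$ is the quantity $\mathcal J(\Phi)$ of Tang et al. (2024). Posteriors at feature values of probability zero are fixed arbitrarily. Factoring each joint law into marginal and posterior gives

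$$\mathrm J(p,q)=\mathcal J+\mathcal M. \tag{1}$$

### 3.2. The Target Inequality

Define the IND term

$$\mathcal B_C=\frac{\sqrt{C\log(k/\delta)}\,\big(n\log m+k\hat H(Z)\big)+\frac2e n}{\sqrt m}.$$

Theorem 4.7 of Tang et al. (2024) asserts that, for some constant $C$, the inequality

$$|\hat I_{\mathcal S}-I_{\mathcal T}|\le\mathcal B_C+\mathcal J+\sqrt{Ck\mathcal J} \tag{2}$$

holds with probability at least $1-\delta$ whenever

$$m\ge\tfrac C4\log(k/\delta)\,ne^2. \tag{3}$$

Their constant depends on the distribution, because it must dominate $\max_{z,y}\log^2p(y\mid z)$. It is not meant to depend on $m$. Otherwise the largest $C$ permitted by (3) would give $\mathcal B_C\ge\frac2e\sqrt n\log m\ge\log n$ for $m\ge3$, and (2) would be empty.

The original proof uses two further conditions. It takes $p_Y=q_Y$ after its Eq. (28). It then factors both joint laws through a single feature marginal, which amounts to $\mathcal M=0$. We impose neither condition.

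## 4. Methodology

We bound $|\hat I_{\mathcal S}-I_{\mathcal S}|$ and $|I_{\mathcal S}-I_{\mathcal T}|$ separately. Complete proofs are given in the appendices.

### 4.1. IND Term: The Smaller of Two Bounds

The estimation error has two simple bounds. Up to random fluctuations, it is at most the bias of the empirical entropies, which is of order $nk/m$. It is also at most roughly $\hat H(Z)$, because mutual information lies between zero and the entropy of the feature.

**Lemma 4.1.** *Let $\varepsilon=\log(em)\sqrt{\log(4n^n/\delta)/(2m)}$. With probability at least $1-\delta$, every feature extractor satisfies*

$$|\hat I_{\mathcal S}-I_{\mathcal S}|\le3\varepsilon+\frac nm+\min\Big\{\frac{nk}m,\ \hat H(Z)\Big\}.$$

The entropy term in (2) now comes from one line:

$$\min\Big\{\frac{nk}m,\ \hat H(Z)\Big\}\le\sqrt{\frac{nk\hat H(Z)}m}\le\frac{n+k\hat H(Z)}{2\sqrt m}. \tag{4}$$

### 4.2. OOD Term: Interpolation between Environments

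The derivative of mutual information involves log-posteriors. These can be arbitrarily large, but their second moments are bounded in terms of $k$ alone. This removes the dependence on the smallest posterior probability.

**Lemma 4.2.** *For any two laws $p,q$ of a pair $(Z,Y)$ on a finite set with $k$ labels,*

$$|I_p(Y;Z)-I_q(Y;Z)|\le\sqrt{2k\,\mathrm J(p,q)}.$$

### 4.3. Theoretical Analysis

**Generalization Error Bound** Adding the two estimates gives the main result.

**Theorem 4.3.** *Let the training and test laws be arbitrary, and suppose that (3) holds with $C=8$. With probability at least $1-\delta$, every feature extractor satisfies*

$$|\hat I_{\mathcal S}-I_{\mathcal T}|\le\mathcal B_8+\sqrt{2k(\mathcal J+\mathcal M)}. \tag{5}$$

*On the same event, the following statements hold:*

- *(a) If $\mathcal M\le3\mathcal J$, and in particular if the feature marginals agree, then (2) holds with $C=8$.*
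- *(b) For arbitrary marginals, (2) holds with $C=\max\{8,1/\mathcal J\}$ if $\mathcal J>0$, and with $C=8$ if $I_{\mathcal S}=I_{\mathcal T}$.*

**Remark 4.4.** Part (a) covers the whole setting of the original proof, with an absolute constant. Part (b) uses the freedom to let $C$ depend on the distributions, and serves to settle the printed statement. When the marginal moves substantially, (5) is the more informative bound. All these constants are at least 8, so the corresponding condition (3) implies our hypothesis.

The event does not depend on $\Phi$, so the extractor may be learned from the same sample, with or without help from other clients. For one event covering $N$ clients, replace $\delta$ by $\delta/N$.

**Scope of the Bound** Theorem 4.3 establishes (2) except when $\mathcal J=0$ and $I_{\mathcal S}\ne I_{\mathcal T}$. In that case (2) is false.

**Proposition 4.5.** *Suppose that $\mathcal J=0$ and $I_{\mathcal S}\ne I_{\mathcal T}$ for a fixed extractor. For every fixed $C$ and $\delta$, the probability that (2) holds tends to zero as $m\to\infty$. This case can occur with equal label marginals, strictly positive posteriors, and an environment that affects only the spurious feature.*

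**Remark 4.6.** Invariance of the posterior alone therefore does not remove the OOD error. The intended application remains valid for an extractor that uses only features whose joint law with $Y$ is the same in both environments. Then $\mathcal J=\mathcal M=0$, and (5) reduces to its IND term.

## 5. Conclusion

The generalization bound of FedPIN follows from a bias and concentration estimate for empirical entropy, a geometric mean, and Cauchy–Schwarz along a segment. The argument gives an absolute constant in the setting of the original proof, and it shows how the bound must change when the feature marginal shifts.

## A. Generalization Error Bound

We use the following standard result.

**Proposition A.1** (McDiarmid, 1989). *Let $F$ be a function of $m$ independent random variables, and suppose that changing any one argument changes $F$ by at most $c$. Then $\Pr(|F-\mathbb EF|>t)\le2\exp\big(-2t^2/(mc^2)\big)$ for all $t>0$.*

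### A.1. Proof of Lemma 4.1

*Proof.* Let $W$ be a fixed function of $(X,Y)$ with at most $s$ values. Denote its training law by $r$ and its empirical law by $\hat r$. Since $\mathbb E\hat r=r$, we have $H(W)-\mathbb E\hat H(W)=\mathbb E\,\mathcal{KL}(\hat r\|r)$. The inequality $\log x\le x-1$ therefore gives

$$0\le H(W)-\mathbb E\hat H(W)\le\sum_{w:\,r(w)>0}\frac{\operatorname{Var}\hat r(w)}{r(w)}\le\frac{s-1}m.$$

In terms of the sample counts $N_w$, we have $m\hat H(W)=m\log m-\sum_wN_w\log N_w$. The increments of $j\log j$ on $\{0,\dots,m\}$ lie in $[0,\log(em)]$. Replacing one sample lowers one count and raises another, or changes nothing, so it changes $\hat H(W)$ by at most $\log(em)/m$. By Proposition A.1,

$$-\varepsilon\le H(W)-\hat H(W)\le\varepsilon+\frac{s-1}m \tag{6}$$

fails with probability at most $\delta/(2n^n)$.

Renaming feature values changes no entropy, so it suffices to consider the $n^n$ maps $\Phi:\mathcal X\to\{1,\dots,n\}$. By a union bound, with probability at least $1-\delta$, (6) holds for $W=Z$ and $W=(Z,Y)$ for all of these maps. Taking $\Phi$ constant also covers $W=Y$.

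On this event, apply (6) to the three terms of $I(Y;Z)=H(Z)+H(Y)-H(Z,Y)$:

$$|\hat I_{\mathcal S}-I_{\mathcal S}|\le3\varepsilon+\frac{\max\{n+k-2,\ nk-1\}}m\le3\varepsilon+\frac{nk}m.$$

Since $0\le\hat I_{\mathcal S}\le\hat H(Z)$ and $0\le I_{\mathcal S}\le H(Z)$, (6) also gives

$$|\hat I_{\mathcal S}-I_{\mathcal S}|\le\max\{\hat H(Z),H(Z)\}\le\hat H(Z)+\varepsilon+\frac nm.$$

The smaller of these two bounds proves the lemma. □

### A.2. Proof of Lemma 4.2

*Proof.* We may assume that $\mathrm J(p,q)<\infty$, so $p$ and $q$ have the same support. All sums run over this support. For $t\in[0,1]$, put

$$r_t=(1-t)p+tq,\qquad i_t(z,y)=\log r_t(y\mid z)-\log r_t(y).$$

Differentiating $H(Z)+H(Y)-H(Z,Y)$ under $r_t$, and using $\sum(q-p)=0$, gives

$$\frac{d}{dt}I_{r_t}(Y;Z)=\sum(q-p)\,i_t.$$

Integrate over $t$ and apply Cauchy–Schwarz:

$$|I_q(Y;Z)-I_p(Y;Z)|^2\le\Big(\int_0^1\sum\frac{(q-p)^2}{r_t}\,dt\Big)\Big(\int_0^1\sum r_t\,i_t^2\,dt\Big).$$

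The first factor equals $\sum(q-p)\log(q/p)=\mathrm J(p,q)$. For the second, the two logarithms in $i_t$ are both nonpositive, and $x\log^2x\le4/e^2<1$ on $(0,1]$. Hence

$$\sum r_t\,i_t^2\le\sum_zr_t(z)\sum_yr_t(y\mid z)\log^2r_t(y\mid z)+\sum_yr_t(y)\log^2r_t(y)\le2k.\qquad\square$$

### A.3. Proof of Theorem 4.3

*Proof.* Put $L=\log(k/\delta)>\log2$. Condition (3) with $C=8$ gives $m\ge4e^2\log2>e^3$, so $\log(em)\le\frac43\log m$. Since $2\le n\le2^{n-1}$, we have $4n^n\le2^{n^2}$, and so $\log(4n^n/\delta)\le n^2L$. Therefore

$$3\varepsilon\le\frac{\sqrt{8L}\,n\log m}{\sqrt m},\qquad\frac nm\le\frac{e^{-3/2}n}{\sqrt m}.$$

On the event of Lemma 4.1, inequality (4) now yields

$$|\hat I_{\mathcal S}-I_{\mathcal S}|\le\frac{\sqrt{8L}\,n\log m+\frac12k\hat H(Z)+\big(\frac12+e^{-3/2}\big)n}{\sqrt m}\le\mathcal B_8,$$

because $\frac12<\sqrt{8L}$ and $\frac12+e^{-3/2}<0.73<\frac2e$. Thus every extractor satisfies

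$$|\hat I_{\mathcal S}-I_{\mathcal T}|\le\mathcal B_8+|I_{\mathcal S}-I_{\mathcal T}|. \tag{7}$$

Lemma 4.2 and (1) turn (7) into (5).

If $\mathcal M\le3\mathcal J$, then $2k(\mathcal J+\mathcal M)\le8k\mathcal J$, which proves (a).

For (b), note that $\mathcal B_8\le\mathcal B_C$ when $C\ge8$. If $C\mathcal J\ge1$, then $|I_{\mathcal S}-I_{\mathcal T}|\le\log k\le\sqrt k\le\sqrt{Ck\mathcal J}$, so (7) implies (2). If $I_{\mathcal S}=I_{\mathcal T}$, then (7) implies (2) directly. □

## B. Scope of the Bound

### B.1. Proof of Proposition 4.5

*Proof.* By the law of large numbers and continuity of entropy, the left side of (2) converges almost surely to $|I_{\mathcal S}-I_{\mathcal T}|>0$. The right side equals $\mathcal B_C$, which tends to zero because $\hat H(Z)\le\log n$. This proves the first claim.

For the example, let $Y$ be a uniform bit and let $X=(Z_C,Z_S)$. The invariant feature $Z_C$ is any finite-valued variable whose joint law with $Y$ is the same in both environments. The spurious feature $Z_S$ is generated from $Y$ with independent noise, as follows. First flip $Y$ with probability $1/4$. Then report the result with probability $a$, and otherwise report an erasure symbol $\ast$. Take $a=3/4$ in training and $a=1/4$ at test time, and let $\Phi(X)=Z_S$.

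In both environments, the posterior probabilities of $Y=1$ given $Z_S=0,1,\ast$ are $1/4$, $3/4$ and $1/2$. Hence $\mathcal J=0$. With $h$ the binary entropy, $I(Y;Z_S)=a\big(\log2-h(1/4)\big)$, and therefore

$$I_{\mathcal S}-I_{\mathcal T}=\tfrac12\big(\log2-h(1/4)\big)>0.\qquad\square$$
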